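# How Deep Can the Hole Effect of a Hybrid Covariance Function Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid covariance functions are Gaussian scale mixtures whose mixing measure is assembled piece by piece. They can take negative values (hole effect) only if some pieces are negative. We determine the most negative correlation available in $\mathbb R^d$ when the mixing measure changes sign at most $k$ times, whatever the shape of the pieces. The answer is given by a finite eigenvalue problem. For one sign change it is $-(2/d)e^{-1-d/2}$, and this is also the sharp bound for the hybrid Hole-Effect-Matérn model. Our main result compares the answer with the classical Bessel bound, uniformly in $d$ and $k$. There is a sharp threshold: reaching any fixed fraction of the Bessel bound takes $d\log d/(4\pi)+O(d)$ sign changes. The same count applies to the number of terms in a linear combination of Gaussian covariances.

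## 1 Introduction

Most isotropic covariance functions used in spatial statistics, including the Matérn and Cauchy families, are scale mixtures of Gaussian kernels against positive measures. Such models are valid in every dimension (Schoenberg, 1938), but they cannot describe negative dependence. In a fixed dimension negative correlations are possible, down to the minimum of a normalized Bessel function (Matérn, 1986; Stein, 1999).

A common way to obtain them is to subtract one covariance function from another (Ma, 2005; Gregori et al., 2008; Posa, 2022). De Iaco and Posa (2025) studied the minima of differences of two Gaussian, exponential or rational models. Emery et al. (2025) added to the Matérn family an integer parameter that regulates the hole. Alegría et al. (2023) introduced hybrid models, in which the scale mixture is defined piecewise. They constructed a Hole-Effect-Matérn class and gave a lower bound for it in terms of its parameters. Each of these works concerns particular families.

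The piecewise construction suggests a question that involves no particular family. If the pieces are arbitrary, how deep a hole can be obtained from a given number of them, and how many are needed to approach the Bessel bound? Adjacent pieces of the same sign can be merged, so the relevant count is the number $k$ of sign changes of the mixing measure.

We answer both questions. We first show that every valid model with $k$ sign changes is a positive mixture of valid models that are a Gaussian times a polynomial of degree at most $k$ in the squared distance. This gives the deepest hole exactly. We then estimate the logarithm of its ratio to the Bessel bound, up to absolute constants, for all $d\ge2$ and $k\ge1$. The ratio passes from zero to one in a window of width of order $d$ around $k=d\log d/(4\pi)$.

The closest results that we know come from other areas. Battagliola and Peralta (2026) proved a mixture representation for nonnegative exponential polynomials with real exponents, and used it to minimize the variance of matrix-exponential distributions. Our Proposition 3.1 extends that representation from finitely many exponents to arbitrary measures with finitely many sign changes. Cohn et al. (2022) showed, for sign uncertainty principles, that polynomials of degree $o(d)$ times a Gaussian do asymptotically no better than cubic ones. To our knowledge, the threshold of Proposition 4.1 is new even for finite sums of Gaussians and for polynomials times a Gaussian.

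Section 2 introduces signed scale mixtures. Section 3 contains the representation and the exact formula. Section 4 establishes the threshold, and Section 5 discusses two remaining questions.

## 2 Background

Throughout, $a=d/2$ and $\Omega_d(r)=\Gamma(a)(2/r)^{a-1}J_{a-1}(r)$. The continuous isotropic correlation functions on $\mathbb R^d$ are the probability mixtures of the functions $h\mapsto\Omega_d(rh)$, $r\geq 0$ (Schoenberg, 1938). We define the *depth* of a nonzero covariance function $\varphi$ as $\sup_{h\ge0}\{-\varphi(h)/\varphi(0)\}$. The largest possible depth in $\mathbb R^d$ is therefore the Bessel bound
$$D_d=-\min_{r\ge0}\Omega_d(r).$$

We consider mixtures
$$\varphi(h)=\int_0^\infty e^{-uh^2}\,G(\mathrm du),\qquad h\ge0,\tag{2.1}$$
where $G$ is a nonzero finite signed measure on $(0,\infty)$. Taking the Fourier transform of each Gaussian gives
$$\varphi(h)=\frac1{\Gamma(a)}\int_0^\infty\Omega_d(2h\sqrt t)\,f(t)\,t^{a-1}\,\mathrm dt,\qquad f(t)=\int_0^\infty u^{-a}e^{-t/u}\,G(\mathrm du).\tag{2.2}$$
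Up to a positive constant, $f(\|\cdot\|^2/4)$ is the spectral density. Hence $\varphi$ is valid in $\mathbb R^d$ if and only if $f\ge0$ on $(0,\infty)$.

A measure has *at most $k$ sign changes* if $(0,\infty)$ can be partitioned into at most $k+1$ intervals, possibly degenerate, on each of which it is nonnegative or nonpositive. Let $\mathcal H_{d,k}$ be the class of functions (2.1) that are valid in $\mathbb R^d$ and whose measure $G$ has at most $k$ sign changes. Our object of study is
$$D_{d,k}=\sup\{\text{depth of }\varphi:\ \varphi\in\mathcal H_{d,k}\}.$$

**Example 2.1 (Hole-Effect-Matérn).** Let $g_i(u)\propto u^{-\nu_i-1}\exp\{-1/(4\alpha_i^2u)\}$, $i=1,2$, be Matérn mixing densities. The model of Alegría et al. (2023) is
$$\widetilde\varphi_{\mathcal{HM}}(h)=\omega_1\int_0^{\xi_1}\big(\tau e^{-u\eta h^2}-e^{-uh^2}\big)g_1(u)\,\mathrm du+\omega_2\int_{\xi_2}^\infty e^{-uh^2}g_2(u)\,\mathrm du,$$
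with positive parameters and $1<\eta<\tau^{2/d}$. Both summands are valid in $\mathbb R^d$, and the second belongs to $\mathcal H_{d,0}$. The mixing density of the first is nonnegative for $u\ge\xi_1$, and for $u<\xi_1$ it equals
$$\omega_1g_1(u)\big[\tau\eta^{\nu_1}\exp\{-(\eta-1)/(4\alpha_1^2u)\}-1\big].$$
The bracket increases with $u$, so the first summand belongs to $\mathcal H_{d,1}$.

**Example 2.2 (Nested models).** A valid nonzero linear combination of $k+1$ Gaussian covariances belongs to $\mathcal H_{d,k}$. The same holds for $k+1$ Matérn covariances with a common smoothness, or $k+1$ Cauchy covariances with a common tail index. Indeed, the mixing density is then a positive function times a sum of $k+1$ real exponentials in $1/u$ or $u$, and such a sum has at most $k$ zeros.

## 3 Hybrid Classes with a Given Number of Sign Changes

### 3.1 General Representation

Let $\mathcal P_k$ be the set of nonzero polynomials of degree at most $k$ that are nonnegative on $[0,\infty)$. For $p\in\mathcal P_k$ and $v>0$, let $F_{p,v}$ be the probability density on $(0,\infty)$ proportional to $p(t)t^{a-1}e^{-vt}$, and put
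$$\psi_{p,v}(h)=\int_0^\infty\Omega_d(2h\sqrt t)\,F_{p,v}(t)\,\mathrm dt.$$
Termwise integration and Kummer's transformation give
$$\ell_n(x):=\frac1{\Gamma(a)}\int_0^\infty\Omega_d(2\sqrt{xt})\,t^{n+a-1}e^{-t}\,\mathrm dt=n!\,e^{-x}L_n^{(a-1)}(x),\tag{3.1}$$
where $L_n^{(a-1)}$ is a Laguerre polynomial. Thus the $\psi_{p,v}$ are exactly the correlation functions in $\mathbb R^d$ that equal $e^{-h^2/v}$ times a polynomial of degree at most $k$ in $h^2$.

**Proposition 3.1.** If $\varphi\in\mathcal H_{d,k}$, the function $f$ in (2.2) is a finite sum
$$f(t)=\sum_ip_i(t)\int_0^\infty e^{-vt}\,\sigma_i(\mathrm dv),\qquad t>0,\tag{3.2}$$
with $p_i\in\mathcal P_k$ and nonnegative measures $\sigma_i$ on $(0,\infty)$. Hence $\varphi/\varphi(0)$ is a probability mixture of functions $\psi_{p,v}$ with $p\in\mathcal P_k$. Conversely, each such $\psi_{p,v}$ is a uniform limit of valid linear combinations of $k+1$ Gaussian covariances.

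**Proof.** We subtract a positive part until a zero appears, and then divide by that zero. Battagliola and Peralta (2026) also proceed by splitting and dividing. The division step is Laguerre's argument for the rule of signs (see Pólya and Szegő, 1976, Part V).

Write $\widehat\mu(t)=\int e^{-vt}\mu(\mathrm dv)$. Let $\mathcal L_k$ be the set of signed Radon measures on $(0,\infty)$ with at most $k$ sign changes and $\widehat{|\mu|}(t)<\infty$ for all $t>0$. The substitution $v=1/u$ shows that $f=\widehat\mu$ for some $\mu\in\mathcal L_k$.

*Division.* Suppose that $0\ne\mu\in\mathcal L_k$, $t_0\ge0$, $\widehat{|\mu|}(t_0)<\infty$ and $\widehat\mu(t_0)=0$. We claim that $k\ge1$ and that $\widehat\mu(t)/(t-t_0)$ is the transform of a member of $\mathcal L_{k-1}$. Put
$$V(v)=\int_{(0,v]}e^{-t_0w}\mu(\mathrm dw)=-\int_{(v,\infty)}e^{-t_0w}\mu(\mathrm dw).$$
If $V$ took nonzero values of alternating sign at $k+1$ points, then $e^{-t_0w}\mu(\mathrm dw)$ would give masses of alternating sign to the $k+2$ intervals they determine. This is impossible. Since $V\not\equiv0$, we have $k\ge1$, and $e^{t_0v}V(v)\,\mathrm dv$ has at most $k-1$ sign changes.

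The transform of this measure converges absolutely for every $t>0$. Indeed, $V$ is bounded if $t_0=0$, and otherwise $e^{t_0v}|V(v)|\le e^{t'v}\widehat{|\mu|}(t')$ for all $0<t'\le t_0$. The transform equals $\widehat\mu(t)/(t-t_0)$ for $t>t_0$ by Fubini's theorem, and for all $t>0$ by analyticity.

*Induction.* We show that every nonnegative $\widehat\mu$ with $\mu\in\mathcal L_k$ has the form (3.2). This is clear for $k=0$. For $k\ge1$ we may assume $\mu\notin\mathcal L_{k-1}$. Then the restrictions $\mu_0,\dots,\mu_k$ of $\mu$ to its intervals, ordered from left to right, are all nonzero.

Choose $v_0$ in the first interval with $|\mu_0|((0,v_0])>0$. As $t\to\infty$, $e^{v_0t}|\widehat\mu_0(t)|$ stays bounded away from zero, while $e^{v_0t}\widehat\mu_j(t)\to0$ for $j\ge1$. So $\widehat\mu/\widehat\mu_0\to1$. It follows that $\mu_0\ge0$ and that $c=\inf_{t>0}\widehat\mu(t)/\widehat\mu_0(t)$ lies in $[0,1]$. The measure $\mu'=\mu-c\mu_0$ is a nonzero member of $\mathcal L_k$ with nonnegative transform, and it suffices to prove (3.2) for $\mu'$. There are three cases.

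1. If $c=1$, then $\mu'\in\mathcal L_{k-1}$.
2. If the infimum is attained at some $t_0>0$, then $\widehat{\mu'}$ has a zero of order at least two there. Dividing twice, we find that it equals $(t-t_0)^2$ times the nonnegative transform of a member of $\mathcal L_{k-2}$.
3. Otherwise the infimum is approached along a sequence $t_n\to0$. The measures $\mu_0,\dots,\mu_{k-1}$ live on bounded intervals, so they are finite. Hence $\widehat\mu_k(t_n)$ is bounded, and $\mu_k$ is finite by monotone convergence. Thus $\widehat{\mu'}(0)=0$, and $\widehat{\mu'}$ equals $t$ times the nonnegative transform of a member of $\mathcal L_{k-1}$.

In each case the induction hypothesis gives (3.2). Substituting (3.2) in (2.2) gives the mixture.

For the converse, $p\big((1-e^{-\varepsilon t})/\varepsilon\big)e^{-vt}$ is a nonnegative function and a linear combination of $k+1$ exponentials. As $\varepsilon\downarrow0$ it tends to $p(t)e^{-vt}$ in $L^1(t^{a-1}\mathrm dt)$, by dominated convergence. Since $|\Omega_d|\le1$, the corresponding covariances converge uniformly. ∎

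### 3.2 The Deepest Hole

For $\epsilon\in\{0,1\}$, let $\mathbf B_\epsilon(x)$ be the matrix with entries $\ell_{i+j+\epsilon}(x)$, where $0\le i,j\le\lfloor(k-\epsilon)/2\rfloor$.

**Proposition 3.2.** For all $d,k\ge1$,
$$D_{d,k}=\sup_{p\in\mathcal P_k,\ v,h>0}\{-\psi_{p,v}(h)\}=\max_{\epsilon\in\{0,1\}}\ \sup_{x>0}\ \lambda_{\max}\big(-\mathbf B_\epsilon(0)^{-1}\mathbf B_\epsilon(x)\big).\tag{3.3}$$
Linear combinations of $k+1$ Gaussian covariances give the same supremum. In particular, $D_{d,1}=(2/d)e^{-1-d/2}$.

**Proof.** The first equality and the statement about Gaussians follow from Proposition 3.1. By scaling we may take $v=1$. Every $p\in\mathcal P_k$ is a sum of polynomials $t^\epsilon q(t)^2$ of degree at most $k$, with $q$ real (Pólya and Szegő, 1976, Part VI), so it suffices to consider these. If $\mathbf q$ is the coefficient vector of $q$, then (3.1) gives
$$\psi_{t^\epsilon q^2,1}(h)=\frac{\mathbf q^\top\mathbf B_\epsilon(h^2)\mathbf q}{\mathbf q^\top\mathbf B_\epsilon(0)\mathbf q}.$$
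Optimizing this Rayleigh quotient proves (3.3). For $k=1$ the two quotients are $e^{-x}$ and $(1-x/a)e^{-x}$, with $x=h^2$. The second is smallest at $x=a+1$. ∎

For $k=2$, the eigenvalue in (3.3) with $\epsilon=0$ is
$$e^{-x}\Big[\frac xd\Big(\sqrt{(x-2)^2+2d}-x+2\Big)-1\Big].$$
Maximizing it numerically gives the middle column of values in Table 3.1.

*Table 3.1: Largest depths in low dimensions, to three decimals.*

| $d$ | $D_{d,1}$ | $D_{d,2}$ | $D_d$ |
|---|---|---|---|
| 1 | 0.446 | 0.653 | 1 |
| 2 | 0.135 | 0.234 | 0.403 |
| 3 | 0.055 | 0.113 | 0.217 |

**Remark 3.1.**

1. By Example 2.1, the Hole-Effect-Matérn model satisfies
$$\widetilde\varphi_{\mathcal{HM}}(h)\ge-\tfrac2d\,e^{-1-d/2}\,\widetilde\varphi_{\mathcal{HM}}(0).$$
The constant is sharp within that family. To see this, let successively $\omega_2\to0$, $\xi_1\to0$, $\tau\downarrow\eta^{a}$ and $\eta\downarrow1$. With $x=\xi_1h^2$, the correlation tends to $(1-x/a)e^{-x}$.
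2. Prescribing Matérn smoothness does not reduce $D_{d,k}$. In a valid finite combination of Gaussians, the atom with the largest $u$ is positive. Adding a small multiple of $\int_{\xi_2}^\infty e^{-uh^2}g_2(u)\,\mathrm du$, with $\xi_2$ beyond that atom, therefore creates no new sign change.
3. The bound $D_{d,k}$ holds for every covariance whose spectrum has the form (3.2). This includes the model of Emery et al. (2025) with hole parameter $k$, for which $f$ is $t^k$ times a completely monotone function.

## 4 The Cost of Approaching the Bessel Bound

### 4.1 A Sharp Threshold

**Proposition 4.1.** Put
$$s=\frac{4\pi k}{d}-\log d,\qquad \Lambda(s)=\begin{cases}e^{-s},&s\le0,\\(1+s)^{-2},&s\ge0.\end{cases}$$
There are absolute constants $c,C>0$ such that, for all integers $d\ge2$ and $k\ge1$,
$$c\,\Lambda(s)\ \le\ \log\frac{D_d}{D_{d,k}}\ \le\ C\,\Lambda(s).\tag{4.1}$$

**Remark 4.1.** The following are immediate consequences.

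1. Along any sequence of pairs $(d,k)$, the ratio $D_{d,k}/D_d$ tends to one if and only if $s\to+\infty$. It tends to zero if and only if $s\to-\infty$.
2. For fixed $0<\theta<1$, the least $k$ with $D_{d,k}\ge\theta D_d$ is $\dfrac{d\log d}{4\pi}+O_\theta(d)$.
3. If $k/d$ stays bounded, only an exponentially small fraction of the Bessel bound is attainable as $d\to\infty$.
4. For fixed $d$, the loss is of order $k^{-2}$. This is also the order of the least variance found by Battagliola and Peralta (2026).

A deep hole requires the spectrum to concentrate near the minimum of $\Omega_d$. To the left of that minimum $\Omega_d$ grows exponentially, so the spectrum must also decay exponentially on that side. It is this one-sided decay that costs $d\log d/(4\pi)$.

The proof occupies the rest of this section. From now on $a\ge1$ and $\kappa=a-1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $j_1<j_2<\cdots$ be the positive zeros of $J_\kappa$, and put
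$$\beta(t)=-\Omega_d(j_1\sqrt t)/D_d,\qquad t\ge0.$$
Then $\max\beta=1$, and $\beta\le0$ on $[0,1]$. The family $F_{p,v}$ is invariant under changes of scale, so (3.3) gives
$$\rho:=\frac{D_{d,k}}{D_d}=\sup_{p\in\mathcal P_k,\ v>0}\int_0^\infty\beta(t)F_{p,v}(t)\,\mathrm dt.\tag{4.2}$$
Note also that $e^{-s}=2a\,e^{-2\pi k/a}$.

### 4.2 Uniform Estimates for the Bessel Kernel

**Lemma 4.1.** There is $t_*\in[1+1/a,\,1+2/a]$ with $\beta(t_*)=1$, and the following hold.

(i) $|\beta(t)|\le4a(1-t)e^{\kappa(1-t)/2}$ for $0\le t\le1$, and $|\beta(t)|\le2a\,t^{-\kappa/2}\log t$ for $t\ge1$.

(ii) $\log|\beta(1-x)|\ge ax/2-ax^{3/2}/3-3\sqrt{ax}$ for $1/a\le x\le1$.

(iii) $1-\beta(t)\ge c\min\{1,a^2(t-t_*)^2\}$ for $t\ge0$, and $1-\beta(t)\le Ca^2(t-t_*)^2$ for $|t-t_*|\le1/a$.

**Proof.** Put $\lambda=j_1^2/4$, $t_n=j_n^2/j_1^2$, $b=\beta'(1)>0$, and $\theta_n=1/(t_n-1)$ for $n\ge2$. Bessel's equation and the product formula for $J_\kappa$ read
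$$t\beta''+a\beta'+\lambda\beta=0,\qquad \beta(1+z)=bz\prod_{n\ge2}(1-\theta_nz).$$
Comparing second and third derivatives at $t=1$ gives
$$\sum_n\theta_n=\frac a2,\qquad 6\sum_{m<n}\theta_m\theta_n=a(a+1)-\lambda.$$
The last sum lies between $0$ and $a^2/8$. Hence $a^2/4<\lambda<2a^2$.

The energy $E=\beta^2+t\beta'^2/\lambda$ satisfies $E'=-(2a-1)\beta'^2/\lambda\le0$. By the product formula, $\beta$ increases on $[0,1]$ and is strictly log-concave on $(1,t_2)$. Let $t_*=1+z_*$ be its maximum point in $(1,t_2)$. Since $E$ decreases, this maximum is global, so $\beta(t_*)=1$.

We have $1/z_*=\sum\theta_n/(1-\theta_nz_*)$. This gives first $z_*<2/a$, and then $1/z_*\le(a/2)/(1-az_*/2)$, that is, $z_*\ge1/a$. From $1\le bz_*$ and $1\ge\beta(1+1/a)\ge b/(2a)$ we obtain $a/2\le b\le2a$.

(i) The product gives $|\beta(1-x)|\le bxe^{ax/2}$, which implies the first bound. For the second, $y(r)=e^{\kappa r/2}\beta(e^r)$ satisfies
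$$y''+(\lambda e^r-\kappa^2/4)y=0,\qquad y(0)=0,\quad y'(0)=b.$$
The coefficient is positive and increasing for $r\ge0$. Up to its first maximum, $y$ is concave, so $0\le y(r)\le br$ there. Afterwards $|y|$ never exceeds that maximum, because $y^2+y'^2/(\lambda e^r-\kappa^2/4)$ decreases. Thus $|y(r)|\le br$ for all $r\ge0$.

(ii) For $t=1-x<1$, let $Y=-\beta'/\beta=\sum_{n\ge1}(t_n-t)^{-1}$. Then $0\le Y'\le Y/x$ and $tY'=tY^2-aY+\lambda$. Since $\lambda>a^2/4$,
$$(Y-a/2)^2\le xY^2+Y/x.$$
Either $Y\ge a/2$, or we may replace $Y$ by $a/2$ on the right. In both cases
$$\frac{\mathrm d}{\mathrm dx}\log|\beta(1-x)|=Y\ge\frac a2-\frac a2\sqrt x-\sqrt{\frac a{2x}}.$$
Integrate from $1/a$ to $x$, using $|\beta(1-1/a)|\ge b/a\ge1/2$ and $ax\ge1$.

(iii) For $|y|\le1$, the function $B(y)=\beta(t_*+y/a)$ solves
$$(t_*+y/a)B''+B'+(\lambda/a^2)B=0,\qquad B(0)=1,\quad B'(0)=0,$$
and $1\le t_*+y/a\le4$. By Gronwall's inequality, its first three derivatives are bounded by an absolute constant. This proves the upper bound.

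Also $B''(0)\le-1/12$. Hence $1-B(y)\ge cy^2$ and $|B'(y)|\ge c|y|$ for $|y|\le y_0$, where $y_0>0$ is absolute. To the left of this interval $\beta$ is increasing. To its right,
$$\beta^2\le E(t_*+y_0/a)=1-\frac{a(2a-1)}\lambda\int_0^{y_0}B'(y)^2\,\mathrm dy\le1-c.$$
This proves the lower bound. ∎

### 4.3 Proof of the First Inequality in (4.1)

Let $F=F_{p,v}$, with $p\in\mathcal P_k$ scaled so that $F(t)=p(t)t^\kappa e^{-vt}$. In (4.2) we may assume $\int\beta F\ge0$. Then $W=2-\beta$ satisfies $W\ge1$ and $\int WF\le2$. The function
$$U(z)=\log|p(z)|+\kappa\log|z|-v\operatorname{Re}z$$
is subharmonic on $\mathbb C$ and equals $\log F$ on $(0,\infty)$.

**Lemma 4.2.** There is an absolute constant $C_0>0$ such that, if $1/a\le R\le3$, $z=t_0+iy$, $y\ne0$, $t_0\ge1/2$ and $|z-1|\le R$, then
$$U(z)\le\log\frac C{|y|}+|y|\Big[\frac k{t_0}+\frac a{2\pi}\log R+C_0a\Big].\tag{4.3}$$

**Proof.** Let $I=[0,2t_0]$. The Green function $g$ of its complement, with pole at infinity, satisfies $g(z)=\operatorname{arcsinh}(|y|/t_0)\le|y|/t_0$. Harmonic measure at $z$ has density
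$$\varpi(t)=\frac{|y|}{\pi|t-z|^2}\sqrt{\frac{t_0^2+y^2}{t(2t_0-t)}},\qquad t\in I.$$
The function $U+v\operatorname{Re}(\cdot)-(k+\kappa)g$ is subharmonic and bounded above off $I$. Its value at $z$ is therefore at most its $\varpi$-average. As $\varpi$ is symmetric about $t_0$, the terms containing $v$ cancel, and
$$U(z)\le(k+\kappa)\frac{|y|}{t_0}+\int_I\varpi\log F.$$
Write $\log F=\log(WF/\varpi)+\log\varpi-\log W$. Jensen's inequality, applied to the first two terms, gives
$$\int_I\varpi\log F\le\log2+2\log\int_I\varpi^{3/2}-\int_I\varpi\log W.$$
On $|t-t_0|\le t_0/2$ we have $\varpi\le C|y|/|t-z|^2$. Elsewhere $\varpi\le C\{t(2t_0-t)\}^{-1/2}$. Hence $\int\varpi^{3/2}\le C|y|^{-1/2}$.

Finally, $I\supset[0,1]$ and $\varpi(1-x)\ge|y|/\{\pi(x+R)^2\}$. If $R<1$, Lemma 4.1(ii) and $aR\ge1$ give
$$\int_I\varpi\log W\ge\frac{|y|}\pi\int_R^1\frac{ax/2-ax^{3/2}/3-3\sqrt{ax}}{(x+R)^2}\,\mathrm dx\ge\frac{a|y|}{2\pi}\Big(\log\frac1R-C\Big).$$
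If $R\ge1$, the resulting bound is trivial because $W\ge1$. Since $\kappa/t_0\le2a$, (4.3) follows. ∎

*Very negative $s$.* Put $K=2\pi(C_0+2)$ and $R=e^{-2\pi k/a-K}\le1/2$. Then $aR=e^{-s-K}/2$. Assume that $s$ is so negative that $aR\ge1$.

For $|z-1|\le R$ we have $k/t_0\le k+2kR\le k+a$, so the bracket in (4.3) is at most $-a$. For $1\le t\le1+R/2$, averaging $U$ over the circle of radius $R/2$ about $t$ gives
$$F(t)\le CR^{-1}e^{-aR/\pi}.$$
Also $a\ge1/R\ge2$, so $\kappa\ge a/2$. For $t\ge1+R/2$, Lemma 4.1(i) gives $\beta(t)\le Ct^{-a/8}\le Ce^{-caR}$. As $\beta\le0$ on $[0,1]$ and $\beta\le1$ everywhere, we get $\int\beta F\le Ce^{-caR}$. Therefore there is an absolute constant $S$ such that
$$\log(1/\rho)\ge ce^{-s}\qquad\text{for }s\le-S.$$

*The remaining values of $s$.* Put $s_+=\max(s,0)$, $R=3/a$ and $r=1/\{2a(1+s_+)\}$. Every $z$ within distance $2r$ of $t_*$ satisfies $t_0\ge1$ and $|z-1|\le R$. For such $z$, the bracket in (4.3) is at most
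$$\frac a{2\pi}(s+\log6)+C_0a\le\frac Cr.$$
Averaging over circles of radius $r$ gives $F(t)\le C_1/r$ for $|t-t_*|\le r$, with an absolute $C_1\ge1$. At least half of the mass of $F$ therefore lies at distance at least $r/(4C_1)$ from $t_*$. By Lemma 4.1(iii), $1-\int\beta F\ge c(ar)^2$. Hence
$$\log(1/\rho)\ge1-\rho\ge c(1+s_+)^{-2},$$
which proves the first inequality in (4.1) for $s\ge-S$. ∎

### 4.4 Proof of the Second Inequality in (4.1)

We first construct a factor with the required one-sided decay. Building a subharmonic weight and then solving a $\bar\partial$-equation is a known route to multipliers of Beurling–Malliavin type; see Cohen (2023), who credits it to Bourgain. Here the weight has to produce a polynomial of degree $\frac a{2\pi}\log\frac1\delta+O(a)$.

We use the following case of Hörmander (1990, Theorem 4.4.2). If $\phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial u=g$ has a solution with
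$$\int_{\mathbb C}|u|^2e^{-\phi}(1+|Z|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-\phi},\tag{4.4}$$
the integrals being taken with respect to area.

**Lemma 4.3.** Let $1/(4a)\le\delta\le1/4$. There are $v\ge0$ and a complex polynomial $q$ with
$$2\deg q\le\frac a{2\pi}\log\frac1\delta+Ca$$
such that $M(x)=|q(x)|^2e^{-vx}$ satisfies $M(x)\ge1/4$ for $|x|\le c/a$, and
$$M(x)\le C(1+a|x|)^8\exp\Big(\frac\kappa2\min\{x,\delta\}\Big),\qquad x\ge-1.$$

**Proof.** If $\kappa=0$, take $q=1$ and $v=0$. Otherwise put
$$m=\frac\kappa{2\pi},\qquad L=1+\delta,\qquad\varepsilon=\frac\delta L\in\Big[\frac1{5a},\frac15\Big],\qquad n=m\Big(\log\frac1\varepsilon+7\Big).$$
On the upper half-plane define, with principal branches,
$$A(\zeta)=m\arccos\frac1\zeta-n\sqrt{\frac{\zeta-1}{\zeta+1}},\qquad \Phi'(z)=\frac1\varepsilon\int_{z/L-\varepsilon}^{z/L}A(\zeta)\,\mathrm d\zeta,\qquad\Phi(0)=0.$$
The singularities of $A$ at $0$ and $-1$ are integrable, so $\Phi'$ is continuous up to the real axis. Set $w(x+iy)=\operatorname{Re}\Phi(x+i|y|)$.

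*Values on the real axis.* The real part of $A$ is $\kappa/2$ on $(-1,0)$ and zero on $(0,1)$. For $|x|>1$, $A(x)$ is real. At $x=1/\cos\vartheta$, $0<\vartheta<\pi/2$, it equals $m\vartheta-n\tan(\vartheta/2)\le0$. Hence $w'=\kappa/2$ on $[-1,0]$, $w'\le\kappa/2$ on $[0,\delta]$, and $w'\le0$ on $[\delta,\infty)$. It follows that
$$w(x)\le\frac\kappa2\min\{x,\delta\},\qquad x\ge-1.\tag{4.5}$$

*Subharmonicity.* The function $w$ is harmonic off the real axis and even in $y$. It is subharmonic provided $\partial_yw(x+i0)=-\operatorname{Im}\Phi'(x)\ge0$. This quantity is the mean, over an interval of length $\varepsilon$, of
$$\sigma(x)=\Big(n\sqrt{\frac{1-x}{1+x}}-m\operatorname{arccosh}\frac1{|x|}\Big)1_{(-1,1)}(x).$$
For $1/2\le|x|<1$ we have
$$\operatorname{arccosh}(1/|x|)\le2\sqrt{1-x^2}\le4\sqrt{(1-x)/(1+x)},$$
so $\sigma(x)\ge0$. For $|x|\le1/2$ we have $\sigma(x)\ge n(1-|x|)-m\log(2/|x|)$. If in addition $|x|\ge\varepsilon$, this is at least $m(7/2-1/e-\log2)>0$.

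An interval of length $\varepsilon$ that meets $(-\varepsilon,\varepsilon)$ lies in $[-2\varepsilon,2\varepsilon]$. The mean of $\sigma$ over it is at least
$$n(1-2\varepsilon)-m\Big(\log\frac4\varepsilon+1\Big)\ge m\Big(\frac{21}5-\frac2e-\log4-1\Big)>0.$$
Thus $w$ is subharmonic on $\mathbb C$.

*Gradient and growth.* With absolute implied constants,
$$A(\zeta)=im\log\frac\varepsilon{|\zeta|}+O(m+n|\zeta|)\quad(|\zeta|\le\tfrac12),\qquad A(\zeta)=O\big(n+n|\zeta+1|^{-1/2}\big)\quad(|\zeta|\ge\tfrac12).$$
The second range meets the segment defining $\Phi'(z)$ only if $|z|\ge3/10$. Averaging over that segment and using $n\le Cm\varepsilon^{-1/2}$, we obtain
$$|\Phi'(z)|\le Cm(1+|z|/\varepsilon)\le Ca(1+a|z|).\tag{4.6}$$
Let $v=n-m\pi/2>0$. For fixed parameters, $A(\zeta)=-v+(n-m)/\zeta+O(|\zeta|^{-2})$ at infinity. Hence
$$w(z)=-v\operatorname{Re}z+L(n-m)\log|z|+O(1),\qquad z\to\infty.\tag{4.7}$$

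*The polynomial.* Put $\widetilde w(Z)=w(Z/a)$. Then $\widetilde w(0)=0$, and (4.6) gives $|\nabla\widetilde w|\le C(1+|Z|)$. Fix a smooth function $\chi$ supported in the unit disc and equal to one near the origin. Apply (4.4) with $g=\bar\partial\chi$ and $\phi=\widetilde w+2\log|Z|$. The right side of (4.4) is at most $C$.

The solution $u$ is holomorphic near the origin, and it vanishes at the origin because $|Z|^{-2}$ is not integrable there. So $Q=\chi-u$ is entire, $Q(0)=1$, and
$$\int_{\mathbb C}|Q|^2e^{-\widetilde w}(1+|Z|)^{-6}\le C.$$
On the disc of radius $1/(1+|Z|)$ about $Z$, the function $\widetilde w$ varies by at most $C$. The mean value inequality on that disc gives
$$|Q(Z)|^2\le C(1+|Z|)^8e^{\widetilde w(Z)}.$$
By Cauchy's estimate, it follows that $|Q(Z)|\ge1/2$ for $|Z|\le c$.

Take $q(z)=Q(az)e^{vz/2}$, so that $M(x)=|Q(ax)|^2$. The bounds on $M$ follow from these estimates and (4.5). By (4.7) and Liouville's theorem, $q$ is a polynomial with
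$$2\deg q\le L(n-m)+8\le m\log(1/\delta)+Ca.$$
Since $m\le a/(2\pi)$, the lemma follows. ∎

We now add a factor that concentrates the spectrum. Let $N\ge a$ be an odd integer, let $T_N$ be the Chebyshev polynomial, and put
$$P(x)=\Big[\frac{2T_N(x/2)}{Nx}\,\big((1+x)e^{-x}\big)^{2N}\Big]^{12}.$$
This is $e^{-24Nx}$ times a nonnegative polynomial of degree less than $36N$. For $|x|\le2$ we have $|T_N(x/2)|=|\sin(N\arcsin(x/2))|$. For $x\ge2$ we have $0\le T_N(x/2)\le x^N$ and $x(1+x)^2e^{-2x}\le1$. Also $0\le(1+x)e^{-x}\le1$ for $x\ge-1$. Consequently,
$$P(x)\le C(1+N|x|)^{-12}\quad(x\ge-1),\qquad P(x)\ge c\quad\big(|x|\le1/(2N)\big).$$

For $t>0$ define
$$H(t)=M(x)\,P(x)\,\gamma(t),\qquad x=\frac t{t_*}-1,\qquad\gamma(t)=(te^{1-t})^\kappa.$$
Then $H$ is proportional to a density admitted in (4.2) whenever
$$k\ge\frac a{2\pi}\log\frac1\delta+C_2N,\tag{4.8}$$
where $C_2$ is an absolute constant.

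We have $1\le t_*\le3$, $x\le t-1$ and $\gamma\le1$, while $\gamma\ge e^{-3}$ for $|t-t_*|\le1/a$. Lemma 4.1(i) gives
$$|\beta(t)|\gamma(t)\le4a|t-1|e^{-\kappa(t-1)/2},\qquad t>0.$$
This exponential cancels the one in the bound for $M$. Writing $y=|t-t_*|$, we obtain
$$H\ge c\ \text{ for }y\le\frac cN,\qquad H\le\frac{Ce^{a\delta}}{(1+Ny)^4},\qquad|\beta|H\le\frac{C(1+ay)}{(1+Ny)^4}.\tag{4.9}$$
In particular, $c/N\le\int H\le Ce^{a\delta}/N$.

By Lemma 4.1(iii), there is an absolute $c_1\in(0,1]$ such that $\beta\ge1/2$ for $y\le c_1/a$. By (4.9), the integral of $|\beta|H$ over $y>c_1/a$ is at most $Ca^3/N^4$. Hence $\int\beta H\ge c/N-Ca^3/N^4$. So there is an absolute $C_3\ge1$ such that (4.8) and $N\ge C_3a$ imply
$$\rho\ge ce^{-a\delta}.\tag{4.10}$$
If moreover $\delta=1/(4a)$, then Lemma 4.1(iii) and (4.9) give
$$\int(1-\beta)H\le C\int_0^\infty\frac{a^2y^2}{(1+Ny)^4}\,\mathrm dy+\frac{Ca^3}{N^4}\le\frac{Ca^2}{N^3},$$
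and therefore
$$1-\rho\le Ca^2/N^2.\tag{4.11}$$
It remains to choose $\delta$ and $N$.

*Large $s$.* Take $\delta=1/(4a)$. Condition (4.8) becomes $C_2N\le a(s-\log2)/(2\pi)$. If $s$ exceeds a suitable absolute constant $S'$, we can satisfy it with an odd $N\ge\max\{C_3a,\,cas\}$. By (4.10) and (4.11),
$$\log(1/\rho)\le(1-\rho)/\rho\le Cs^{-2}.$$

*The remaining values of $s$.* Let $N$ be the least odd integer with $N\ge C_3a$. Then $C_2N\le C_4a$ for an absolute $C_4$. Put
$$\delta=\max\{1/(4a),\ e^{2\pi C_4-2\pi k/a}\}.$$
If $\delta\le1/4$, then (4.8) holds, and (4.10) gives $\log(1/\rho)\le C+a\delta\le C(1+e^{-s})$. If $\delta>1/4$, then $e^{-s}\ge ca$. In that case we use $\rho\ge D_{d,1}=e^{-1-a}/a$, which gives $\log(1/\rho)\le3a\le Ce^{-s}$.

Since $1+e^{-s}\le C\Lambda(s)$ for $s\le S'$, the proof of Proposition 4.1 is complete. ∎

## 5 Conclusions and Perspectives

The largest depth available to a hybrid covariance function depends only on the dimension and on the number of sign changes of its mixing measure. Freedom in the shape of the pieces gives no advantage over finitely many Gaussians, and Matérn smoothness can be prescribed at no cost. One sign change reaches about a third of the Bessel bound in the plane and about a quarter in space. In high dimensions, any fixed fraction takes $d\log d/(4\pi)+O(d)$ sign changes. We close with two questions that our arguments leave open.

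### The Profile Inside the Window

We have not optimized the constants in (4.1). When $d\to\infty$ and $s$ converges, the ratio $D_{d,k}/D_d$ stays bounded away from zero and one. We do not know whether it has a limit.

### Hybrid Models on Spheres

On spheres, the counterpart of (2.1) is a power series in the cosine of the geodesic distance, and hybrid models have piecewise defined coefficients (Alegría et al., 2023). One may ask for the most negative correlation at a prescribed distance when these coefficients change sign $k$ times. The scale invariance used in (4.2) is not available there, so the distance becomes an additional parameter.

## References

Alegría, A., Ramírez, F., and Porcu, E. (2023). Hybrid parametric classes of isotropic covariance functions for spatial random fields. arXiv:2301.05602.

Battagliola, M. L. and Peralta, O. (2026). Least variable matrix-exponential distributions with real spectrum. arXiv:2608.29143.

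Cohen, A. (2023). Fractal uncertainty in higher dimensions. arXiv:2305.05022.

Cohn, H., Dong, D., and Gonçalves, F. (2022). Sign uncertainty principles and low-degree polynomials. arXiv:2210.01684.

De Iaco, S. and Posa, D. (2025). Characteristics of some isotropic covariance models with negative values. *Spatial Statistics*, 68:100905.

Emery, X., Bevilacqua, M., and Porcu, E. (2025). Matérn and Generalized Wendland correlation models that parameterize hole effect, smoothness, and support. arXiv:2501.00558.

Gregori, P., Porcu, E., Mateu, J., and Sasvári, Z. (2008). On potentially negative space time covariances obtained as sum of products of marginal ones. *Annals of the Institute of Statistical Mathematics*, 60:865–882.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition.

Ma, C. (2005). Linear combinations of space-time covariance functions and variograms. *IEEE Transactions on Signal Processing*, 53(3):857–864.

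Matérn, B. (1986). *Spatial Variation*. Springer, second edition.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

Posa, D. (2022). Special classes of isotropic covariance functions. Preprint, Research Square.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.
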